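# Almost Everywhere Strong Consistency of Kernel Density Estimators under Absolute Regularity or Finite Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** A one-sided strong law is proved for triangular arrays of nonnegative functions of a weakly dependent stationary sequence. It is applied to density estimators in $R^d$ whose kernel is bounded, almost everywhere continuous and $O(|u|^{-d-\eta})$. With bandwidth $h_n=n^{-\alpha}$, $0<\alpha<1/d$, the estimator is strongly consistent at almost every point for every stationary absolutely regular sequence having a marginal density. No mixing rate, smoothness or joint density is needed. For nonnegative kernels, we determine exactly which bandwidths with $h_n\downarrow0$ and $nh_n^d\uparrow\infty$ have this property. Consistency also holds for stationary ergodic sequences with a marginal density and finite mutual information between the present and the past. If the function $t\log t$ defining the information is replaced by a convex function of smaller order, then no estimator of any kind is strongly consistent almost everywhere on the resulting class, even on its associated members.

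**Key Words:** Strong law of large numbers, triangular array, kernel density estimation, absolute regularity, mutual information, associated random variables.

## 1 Introduction

Absolute regularity was introduced by Volkonskii and Rozanov (1959). For a strictly stationary sequence $\{X_j\}$, let $\beta(r)$ be the total variation distance (the supremum over events) between the joint law of $(X_j,\,j\le0)$ and $(X_j,\,j\ge r)$ and the product of their laws. The sequence is absolutely regular if

$$\beta(r)\to0\qquad\text{as } r\to\infty .$$

Every stationary, aperiodic, Harris recurrent Markov chain has this property, and the convergence can be arbitrarily slow (cf. Bradley (2005)). A different kind of dependence is association (Esary, Proschan and Walkup (1967)), under which coordinatewise nondecreasing functions of the observations are nonnegatively correlated.

Pointwise strong consistency of kernel density estimators for i.i.d. observations was studied by Van Ryzin (1969) and by Deheuvels (1974), who found the condition $nh_n/\log\log n\to\infty$. Dewan and Prakasa Rao (1997) approached the problem through a strong law for triangular arrays. They considered bandwidths of order $n^{-\alpha}$, with $\alpha<1$ for i.i.d. sequences and $\alpha<1/4$ for associated sequences with exponentially decaying covariances. A rate of decay of the dependence is the usual hypothesis. See Bagai and Prakasa Rao (1995) and Masry (2002) for association, and Roussas (1988), Bosq (1998) and Walk (2010) for mixing.

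Less is known without a rate. Györfi (1981) and Györfi and Masry (1990) proved consistency in integral norms when conditional densities given the past exist. Regularity of conditional densities has been used for pointwise results, as in Wu and Mielniczuk (2002). Weak pointwise consistency for Markov chains was obtained by Yakowitz (1989) and Athreya and Atuncar (1998). Nobel and Dembo (1993) transferred uniform laws of large numbers for a fixed class of functions to all absolutely regular sequences. Ergodicity alone is not enough for density estimation (Györfi and Lugosi (1992), Adams and Nobel (1998)).

Call an estimator $f_n$ of the marginal density $f$ *strongly consistent a.e.* if, with probability one, $f_n(x)\to f(x)$ for Lebesgue almost every $x$. We prove a strong law for arrays in Section 2. We then establish the following results, for kernels satisfying condition $(A_1)$ of Section 3.

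1. The kernel estimator with $h_n=n^{-\alpha}$, $0<\alpha<1/d$, is strongly consistent a.e. for every stationary absolutely regular sequence with a marginal density (Theorem 3.4). For nonnegative kernels, and $h_n\downarrow0$, $nh_n^d\uparrow\infty$, the bandwidth condition of that theorem is also necessary (Theorem 3.6).
2. It is strongly consistent a.e. for every stationary ergodic sequence with a marginal density and finite information between present and past, provided $h_n\to0$ and $nh_n^d/\log\log n\to\infty$ (Theorem 3.8).
3. Among integrability conditions given by a convex function of the ratio of the conditional to the marginal density, finite information is the weakest under which any estimator can be strongly consistent a.e. This remains true for associated sequences (Theorem 4.1).

To our knowledge, the first result is new even for Markov chains.

## 2 SLLN for Triangular Arrays

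Let $\{X_j,\,j\in Z\}$ be a strictly stationary sequence in $R^d$, defined on the sequence space with shift $T$. Put $\mathcal F_i=\sigma(X_j,\,j\le i)$. The letter $c$ stands for positive constants whose values are immaterial.

The first lemma supplies a substitute for regeneration times.

**Lemma 2.1:** Let $\kappa>1$ and $\gamma=1-\kappa^{-1/2}$. Suppose that $\{X_j\}$ is ergodic and $\beta(1)<\gamma^2/2$. Then there are $\mathcal F_j$-measurable random integers $a_j\le j$, with $a_j=j+a_0\circ T^j$, such that

$$E[g(X_j)1\{a_j>i\}\mid\mathcal F_i]\le\kappa\,Eg(X_1)\tag{2.1}$$

for all $i<j$ and all Borel $g\ge0$, and

$$\Pr[a_j>0\text{ for all }j>0]>0 .\tag{2.2}$$

*Proof:* Let $P$ be the law of the sequence, and $Q$ the product of the laws of $(X_j,\,j\le0)$ and $(X_j,\,j\ge1)$. Let $u_m,v_m$ be the densities of $P,Q$ with respect to $P+Q$ on $\mathcal F_m$. Put

$$G_m=\{u_l\le\sqrt\kappa\,v_l\text{ for }1\le l\le m\},\qquad G=\bigcap_mG_m .$$

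On $G_{m-1}\setminus G_m\in\mathcal F_m$ we have $v_m\le\kappa^{-1/2}u_m$. Summing over $m$ gives $Q(G^c)\le\kappa^{-1/2}P(G^c)$, and hence

$$\gamma P(G^c)\le P(G^c)-Q(G^c)\le\beta(1).\tag{2.3}$$

For $t<j$, let $G_{t,j}=T^{-t}G_{j-t}\in\mathcal F_j$. Since $P\le\sqrt\kappa\,Q$ on the $\mathcal F_m$-measurable subsets of $G_m$,

$$E[g(X_j)1_{G_{t,j}}\mid\mathcal F_t]\le\sqrt\kappa\,Eg(X_1).\tag{2.4}$$

Say that $i<j$ is *linked* to $j$ if $G_{t,j}$ fails for more than $\gamma(j-i)$ of the integers $t\in[i,j)$. Let $a_j$ be the infimum of the $i$ linked to $j$, with $a_j=j$ if there is none. Then

$$1\{a_j>i\}\le\frac{\sqrt\kappa}{j-i}\sum_{t=i}^{j-1}1_{G_{t,j}},$$

and (2.1) follows from (2.4).

Suppose that $a_j\le0$ for some $j>0$. Then the average of $1_{G^c}\circ T^t$ exceeds $\gamma$ over an interval $[i,j)$ containing $0$, and so over $[i,0)$ or $[0,j)$. By the maximal ergodic inequality and (2.3), this has probability at most $2\beta(1)/\gamma^2<1$. This proves (2.2).

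Call $t$ a *cut* if $a_j>t$ for all $j>t$. By (2.2) and ergodicity, there are a.s. infinitely many cuts in both directions. In particular, every $a_j$ is finite. ∎

The intervals $(t,t']$ between consecutive cuts will be called *clusters*. The interval $[a_j,j]$ lies in the cluster containing $j$. The clusters need not be independent.

The hypotheses of Lemma 2.1 remain in force throughout this section. For a Borel function $g\ge0$, write

$$S_l=\sum_{j=1}^lg(X_j),\qquad R_j=\sum_{i=\max(a_j,1)}^jg(X_i).$$

**Lemma 2.2:** Let $N$ and $1/\delta$ be positive integers, and suppose that $\kappa NEg(X_1)\le1$. For $0\le s\le N$, let $D(s,\delta)$ be the event that, for some $t\in(s,N]$,

$$\max_{s<j\le t}R_j\le\delta^3\qquad\text{and}\qquad S_t-S_s>\frac{t-s}N+3\delta .\tag{2.5}$$

Then $\Pr[D(s,\delta)\mid\mathcal F_s]\le\delta^{-1}2^{-1/\delta}$.

*Proof:* Let $m=\delta^{-2}$ and $j_0=s$. For $v=1,\dots,1/\delta$, put

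$$\Pi_v=\sum_{s<j_1<\dots<j_m\le s+v\delta N}\ \prod_{l=1}^mg(X_{j_l})1\{a_{j_l}>j_{l-1}\}.$$

Applying (2.1) to the factors, starting with the last, we get

$$E[\Pi_v\mid\mathcal F_s]\le(v\delta)^m/m! .\tag{2.6}$$

Suppose that (2.5) holds, and choose $v$ with $(v-1)\delta<(t-s)/N\le v\delta$. Put $u_0=S_s$. Consider the points $(u_1,\dots,u_m)$ with $u_m\le S_t$ and $u_l-u_{l-1}>\delta^3$ for all $l$. They form a set of volume

$$(S_t-S_s-\delta)^m/m!\ge((v+1)\delta)^m/m! .$$

For such a point, define $j_l\in(s,t]$ by $S_{j_l-1}<u_l\le S_{j_l}$. If $a_{j_l}\le j_{l-1}$, then $R_{j_l}\ge u_l-u_{l-1}>\delta^3$, contrary to (2.5). Therefore $j_l\ge a_{j_l}>j_{l-1}$ for all $l$.

The points giving a prescribed $(j_1,\dots,j_m)$ have volume at most $\prod_lg(X_{j_l})$. It follows that $\Pi_v\ge((v+1)\delta)^m/m!$. By (2.6) and Markov's inequality,

$$\Pr[D(s,\delta)\mid\mathcal F_s]\le\sum_{v=1}^{1/\delta}\Big(\frac v{v+1}\Big)^m\le\delta^{-1}(1+\delta)^{-1/\delta^2}\le\delta^{-1}2^{-1/\delta}.\qquad∎$$

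Now consider the array $X_{nj}=g_n(X_j)$, $1\le j\le k_n$, with $g_n\ge0$. Let $S_{n,l}$ and $R_{nj}$ be the quantities above for $g=g_n$, and put $R_n^*=\max_{1\le j\le k_n}R_{nj}$.

**Theorem 2.3:** Assume the hypotheses of Lemma 2.1. Let $B_n>0$ be constants with $B_n\ge\kappa ES_{n,k_n}$, and suppose that

$$\sum_n(R_n^*/B_n)^2<\infty\qquad\text{a.s.}\tag{2.7}$$

Then

$$\limsup_{n\to\infty}\frac{S_{n,k_n}}{B_n}\le1\qquad\text{a.s.}$$

*Proof:* We may take $B_n=1$. For $i\ge1$, define the stopping times

$$\sigma_{ni}=\inf\{j\ge1:R_{nj}>8^{-i}\}.$$

Let $D_{ni}$ be the event that $\sigma_{n,i+1}\le k_n$ and that $D(\sigma_{n,i+1},2^{-i})$ occurs for $g=g_n$, $N=k_n$. We first show that a.s. only finitely many $D_{ni}$ occur.

For $M>0$, let

$$F=\Big\{\sum_n(R_n^*)^2\le M\Big\},\qquad F'=\{\Pr[F\mid\mathcal F_s]\ge\tfrac12\text{ for all }s\ge1\}.$$

By Lemma 2.2,

$$\begin{aligned}\Pr[D_{ni}\cap F']&\le2^{i-2^i}\sum_{s=1}^{k_n}\Pr\big[\sigma_{n,i+1}=s,\ \Pr[F\mid\mathcal F_s]\ge\tfrac12\big]\\&\le2^{1+i-2^i}\Pr[F\cap\{R_n^*>8^{-i-1}\}].\end{aligned}$$

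On $F$, at most $64^{i+1}M$ values of $n$ satisfy $R_n^*>8^{-i-1}$. Hence $\sum_{n,i}\Pr[D_{ni}\cap F']<\infty$. Doob's inequality gives $\Pr[F']\ge1-2\Pr[F^c]$, and this tends to one as $M\to\infty$. The Borel–Cantelli lemma proves the claim.

Fix $i_0$. Almost surely, for all large $n$, no $D_{ni}$ occurs and $R_n^*\le8^{-i_0}$. For such $n$, the intervals

$$J_i=[\sigma_{n,i+1},\sigma_{ni})\cap[1,k_n],\qquad i\ge i_0,$$

are disjoint and contain every $j\le k_n$ with $X_{nj}>0$. On $J_i$ we have $X_{nj}\le R_{nj}\le8^{-i}$. Bounding the first term by $8^{-i}$, and the others by the failure of $D_{ni}$, we obtain

$$\sum_{j\in J_i}X_{nj}\le8^{-i}+|J_i|/k_n+3\cdot2^{-i}.$$

Thus $S_{n,k_n}\le1+8\cdot2^{-i_0}$. Since $i_0$ is arbitrary, the theorem follows. ∎

**Remark 2.4:** Condition (2.7) is pathwise and involves only the largest contribution of a single cluster. The strong law of Dewan and Prakasa Rao (1997) instead assumes a moment bound on differences between rows. The stopping argument above is in the spirit of Hoffmann-Jørgensen (1974). Tail bounds through symmetric polynomials appear in Schmidt, Siegel and Srinivasan (1995). For the relation between absolute regularity and coupling, see Berbee (1979).

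## 3 Applications

Suppose that $X_1$ has a density $f$ on $R^d$. Let $b_n=nh_n^d$ and

$$f_n(x)=\frac1{b_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big).\tag{3.1}$$

We use the following conditions.

$(A_1)$ $K$ is Borel and continuous almost everywhere, $\int K=1$, and $|K|\le cH$, where $H(u)=(1+|u|)^{-d-\eta}$ for some $\eta>0$.

$(A_2)$ $h_n\to0$ and $b_n/\log\log n\to\infty$.

$(A_3)$ $h_n$ is nonincreasing with limit $0$, and $b_n$ is nondecreasing with limit $\infty$.

$(A_4)$ There is an integer $M$ such that $b_{Mn}\ge2b_n$ for all $n$.

**Remark 3.1:** Conditions $(A_3)$ and $(A_4)$ hold for $h_n=cn^{-\alpha}$, $0<\alpha<1/d$. Together they give, for some $\tau>0$,

$$b_{n'}/b_n\ge\tfrac12(n'/n)^\tau,\qquad n'\ge n,\tag{3.2}$$

and so they imply $(A_2)$.

We make some reductions. By Fubini's theorem it suffices to prove almost sure convergence at almost every fixed $x$. Treating positive and negative parts separately, we may assume that $0\le K\le1$ and drop the normalization. The required limit is then $f(x)\int K$.

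For $1<\rho\le3/2$, let $\overline K(u)$ and $\underline K(u)$ be the supremum and infimum of $K(v)$ over $|v-u|<(\rho-1)(1+|u|)$. These functions are semicontinuous and bounded by $cH$ uniformly in $\rho$. By dominated convergence, their integrals tend to $\int K$ as $\rho\downarrow1$.

Put $n_k=\lceil\rho^{k/2}\rceil$, so that $n_{k+1}\le\rho n_k$ for large $k$. Write

$$N(L,n,h)=\sum_{j=1}^nL\Big(\frac{x-X_j}h\Big).$$

If $n_k\le n\le n_{k+1}$ and $\rho^{-1}\le h/h_n\le\rho$, then

$$N(\underline K,n_k,h)\le b_nf_n(x)\le N(\overline K,n_{k+1},h).\tag{3.3}$$

Finally, let $L_h(u)=h^{-d}L(u/h)$, and let $\mathcal M$ be the centred Hardy–Littlewood maximal operator. If $0\le L\le cH$ and $p\ge0$ is integrable, then (Stein (1970), Chapter III, Theorem 2)

$$\sup_hL_h*p\le c\,\mathcal Mp,\qquad\lim_{h\to0}L_h*p=p\int L\quad\text{a.e.}\tag{3.4}$$

For $r\ge1$, let $p^{(r)}(x)$ be a jointly measurable density of the absolutely continuous part of the conditional law of $X_0$ given $\mathcal F_{-r}$. The mutual information of $X_0$ and $\mathcal F_{-r}$ is

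$$I(r)=E\int p^{(r)}\log(p^{(r)}/f)\,dx$$

if this conditional law is a.s. absolutely continuous. Otherwise $I(r)=\infty$.

**Lemma 3.2:** Let $\{X_j\}$ be ergodic, let $K$ be as in the reductions above, and assume $(A_2)$. For each $r$ and almost every $x$,

$$\liminf_nf_n(x)\ge Ep^{(r)}(x)\int K\qquad\text{a.s.}$$

If $I(r)<\infty$, then $f_n(x)\to f(x)\int K$ a.s. for almost every $x$.

*Proof:* Write $p=p^{(r)}$, and let $L$ be $\underline K$ or $\overline K$. Let $N=N(L,n,h)$. Obtain $\widetilde N$ from $N$ by conditioning its $j$th term on $\mathcal F_{j-r}$.

For $0\le u\le1$ and $|t|\le1$ we have $e^{tu}\le1+(t+t^2)u$. Hence $E\exp\{tN-(t+t^2)\widetilde N\}\le1$ when both sums are restricted to one residue class modulo $r$. Taking $t=\pm\varepsilon$, with $0<\varepsilon<1$, gives

$$\Pr[|N-\widetilde N|>\varepsilon\widetilde N+\varepsilon nh^d]\le2r\exp(-\varepsilon^2nh^d/r).\tag{3.5}$$

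Consider the pairs $(n,h)=(n_k,\rho^{-l})$ with $k\ge2$, $l\ge0$ and $\varepsilon^2nh^d\ge2r\log k$. For fixed $k$, the bounds (3.5) add up to at most $ck^{-2}$. So a.s. only finitely many of these events occur.

Let $p_m^-(x)$ and $p_m^+(x)$ be the infimum and supremum of $L_{\rho^{-l}}*p(x)$ over $l\ge m$. For $h=\rho^{-l}$, $l\ge m$, the ergodic theorem gives

$$\frac{\widetilde N}{nh^d}\ge\frac1n\sum_{j=1}^np_m^-(x)\circ T^j\to Ep_m^-(x)\qquad\text{a.s.}\tag{3.6}$$

By (3.4), $Ep_m^-(x)\uparrow Ep(x)\int L$ for almost every $x$.

Suppose that $I(r)<\infty$. Then $Ep=f$, and the reverse of (3.6) holds with $p_m^+$. Moreover $Ep_m^+(x)\downarrow f(x)\int L$ for almost every $x$, provided $E\mathcal Mp(x)<\infty$ a.e. To check this, let $w=f+\varphi$, with $\varphi$ the standard normal density, and let $d\nu=w\,dx$. The centred maximal operator $\mathcal M_\nu$ is of weak type $(1,1)$ for $\nu$ (Mattila (1995), Theorem 2.19) and bounded on $L^\infty$. It therefore satisfies the $L\log L$ inequality, and

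$$E\int\mathcal M_\nu(p/w)\,d\nu\le c+cE\int p\log^+(p/w)\,dx<\infty .$$

The assertion follows, since $\mathcal Mp\le\mathcal Mw\cdot\mathcal M_\nu(p/w)$, $w>0$, and $\mathcal Mw<\infty$ a.e.

Now use (3.3) with $h=\rho^{-l}\in[h_n,\rho h_n)$. By $(A_2)$, the two pairs occurring there are eventually among those considered after (3.5). Letting $\varepsilon\downarrow0$ along a sequence, we obtain

$$\liminf_nf_n(x)\ge\rho^{-1}Ep(x)\int\underline K .$$

When $I(r)<\infty$, we also obtain $\limsup_nf_n(x)\le\rho^{d+1}f(x)\int\overline K$. Let $\rho\downarrow1$ along a sequence. ∎

The next lemma is the reason that no mixing rate is needed. It bounds the effect of a cluster, summed over all scales, by the size of the cluster. Let $\psi(u)=\min(u^2,1)$.

**Lemma 3.3:** Let $r_k>0$ be nonincreasing. Let $v_k>0$ satisfy $v_{k+l}\ge c_0\Lambda^lv_k$ for all $k\ge1$, $l\ge0$, where $c_0>0$ and $\Lambda>1$. Then, for every finite measure $\xi$,

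$$\sum_k\frac{v_k}{r_k^d}\int\psi\Big(\frac1{v_k}\int H\Big(\frac{x-z}{r_k}\Big)\xi(dz)\Big)dx\le c\,\xi(R^d),\tag{3.7}$$

where $c$ depends only on $d,\eta,c_0,\Lambda$.

*Proof:* First replace $H$ by the indicator of the unit ball. Partition $R^d$ into dyadic cubes with side in $[r_k,2r_k)$, and let $Q_k(z)$ be the cube containing $z$. A ball $B(x,r_k)$ meets at most $3^d$ cubes. A given cube is met only for $x$ in a set of volume at most $(4r_k)^d$. Since $\psi(u_1+\dots+u_m)\le m\sum_i\psi(u_i)$, the $k$th term is at most

$$c\sum_Qv_k\psi\Big(\frac{\xi(Q)}{v_k}\Big)=c\int\min\Big(w_k(z),\frac1{w_k(z)}\Big)\xi(dz),\qquad w_k(z)=\frac{\xi(Q_k(z))}{v_k}.$$

The cubes $Q_k(z)$ decrease with $k$, so $w_{k+l}\le c_0^{-1}\Lambda^{-l}w_k$. Split the series $\sum_k\min(w_k,1/w_k)$ at the first $k$ with $w_k\le1$. Each part is at most $c_0^{-1}(1-1/\Lambda)^{-1}$. This proves (3.7) for the ball.

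In general,

$$H\le c\sum_{l\ge0}2^{-l(d+\eta)}1_{B(0,2^l)}.$$

Apply the first case with radii $2^lr_k$ and constants $2^{l(d+\eta)}v_k$. It shows that the left side of (3.7), with the $l$th summand in place of $H$, is at most $c2^{-l\eta}\xi(R^d)$. As $\sqrt\psi$ is subadditive, Minkowski's inequality completes the proof. ∎

**Theorem 3.4:** Let $\{X_j\}$ be strictly stationary and absolutely regular, with marginal density $f$. Under $(A_1)$, $(A_3)$ and $(A_4)$, the estimator (3.1) is strongly consistent a.e.

*Proof:* We use the reductions above. Absolutely regular sequences are ergodic. The singular part of the conditional law of $X_0$ given $\mathcal F_{-r}$ has expected mass at most $\beta(r)$. Thus $Ep^{(r)}\le f$ and $\int(f-Ep^{(r)})\le\beta(r)$, so that $\sup_rEp^{(r)}=f$ a.e. By Lemma 3.2,

$$\liminf_nf_n(x)\ge f(x)\int K\qquad\text{a.s., for almost every }x .$$

For the upper bound, fix $\kappa>1$ and $\rho$. Choose $r$ with $\beta(r)<(1-\kappa^{-1/2})^2/2$. For fixed $e\in\{1,\dots,r\}$, the sequence $Y_j=X_{e+r(j-1)}$ satisfies the hypotheses of Lemma 2.1. Cuts and clusters now refer to this sequence.

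If $t$ is a cut, let $\xi_t$ be the sum of the unit masses at $Y_j$ over $j$ in the cluster following $t$. Otherwise let $\xi_t=0$. The sequence $\{\xi_t\}$ is stationary. By Kac's recurrence formula,

$$E\xi_0(R^d)=1.\tag{3.8}$$

Put $r_k=h_{n_k}$ and $v_k=b_{n_k}$. By (3.2), these satisfy the hypotheses of Lemma 3.3. Consider the array whose $k$th row is

$$g_k(Y_j)=\overline K\Big(\frac{x-Y_j}{r_k}\Big),\qquad1\le j\le\lceil n_k/r\rceil .$$

A cluster meeting this row either is the cluster $J$ containing $0$ or follows a cut $t\in[0,n_k)$. Therefore

$$\sum_k\psi\Big(\frac{R_k^*}{v_k}\Big)\le\sum_k\psi\Big(\frac{|J|}{v_k}\Big)+\sum_k\sum_{t=0}^{n_k-1}\psi\Big(\frac1{v_k}\int g_k\,d\xi_t\Big).$$

The first series on the right converges a.s., because $J$ is finite. Since $n_k=v_k/r_k^d$, Lemma 3.3 and (3.8) show that the second has finite expected integral over $x$. Hence $\sum_k(R_k^*/v_k)^2<\infty$ a.s., for almost every $x$.

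Let $U_k$ be the $k$th row sum. By (3.4), $EU_k/v_k\to r^{-1}f(x)\int\overline K$ for almost every $x$. Apply Theorem 2.3 with $B_k=\kappa EU_k+\varepsilon v_k$, let $\varepsilon\downarrow0$, and add over $e$. This gives

$$\limsup_k\frac{N(\overline K,n_k,h_{n_k})}{b_{n_k}}\le\kappa f(x)\int\overline K\qquad\text{a.s.}$$

For $n_k\le n\le n_{k+1}$ and large $k$, condition $(A_3)$ gives $1\le h_n/h_{n_{k+1}}\le\rho$ and $b_{n_{k+1}}\le\rho b_n$. By (3.3),

$$\limsup_nf_n(x)\le\kappa\rho f(x)\int\overline K\qquad\text{a.s.}$$

Let $\kappa$ and $\rho$ decrease to $1$ along sequences. ∎

**Corollary 3.5:** Let $X_j=\phi(Z_j)$, where $\phi$ is measurable and $\{Z_j\}$ is an aperiodic positive Harris recurrent chain on a standard Borel space. Suppose that $X_1$ has density $f$ under the stationary law. Under $(A_1)$, $(A_3)$ and $(A_4)$, the estimator (3.1) is strongly consistent a.e. for every initial distribution.

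*Proof:* The law of $Z_m$ converges in total variation to the stationary law from every initial distribution (Meyn and Tweedie (1993), Theorem 13.3.3). Hence the stationary chain is absolutely regular, and Theorem 3.4 applies to it. As $K$ is bounded and $b_n\to\infty$, the event of convergence depends only on $(Z_j,\,j\ge m)$, for each $m$. Its probability is therefore the same for all initial distributions. ∎

Condition $(A_4)$ is stronger than what independent observations require, but it cannot be relaxed.

**Theorem 3.6:** Suppose that $K\ge0$, that $(A_1)$ and $(A_3)$ hold, and that $(A_4)$ fails. Then there is a stationary, reversible, absolutely regular Markov chain with uniform marginal on $[0,1]^d$ such that, for every $x\in(0,1)^d$,

$$\limsup_nf_n(x)=\infty\qquad\text{a.s.}$$

*Proof:* By $(A_1)$, $K\ge c$ on some ball $B(u_0,2\varepsilon)$. Since $(A_4)$ fails and $b_n\uparrow\infty$, for each $M$ there are arbitrarily large $n$ with $b_{Mn}<2b_n$. Put $M_r=2^{r2^r}$, and choose $N_r$ with

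$$N_{r+1}>M_rN_r,\qquad b_{M_rN_r}<2b_{N_r}.$$

Let $L_r=\lceil rb_{N_r}\rceil$. Choose positive integers $\nu_r$ with $\nu_{r+1}\ge\nu_r+r$ and $\sqrt d\,2^{-\nu_r}\le\varepsilon h_{M_rN_r}/2$.

Let $F_r\subset[0,1]^d$ be the set where binary digits $\nu_r+1,\dots,\nu_r+r$ of the first coordinate vanish. The sets $E_r=F_r\setminus\bigcup_{s>r}F_s$ are disjoint. Each $E_r$ fills at least the fraction $2^{-r-1}$ of every dyadic subcube of side $2^{-\nu_r}$.

Put $\lambda=1/L_r$ on $E_r$ and $\lambda=1$ elsewhere, and let $m=1/\int\lambda\ge1$. From the state $z$, the chain jumps with probability $\lambda(z)$ to an independent point with density $m\lambda$. Otherwise it stays at $z$. (Chains of this form appear in Doukhan, Massart and Rio (1994).) It is reversible for the uniform law, aperiodic and Harris recurrent, and hence absolutely regular.

Let $V_i$ be the state after the $i$th jump, $\tau_i$ the time spent there, and $t_i$ the last instant of that stay. The pairs $(V_i,\tau_i)$ are i.i.d. with $E\tau_i=m$. With $n(i)=\lceil mi\rceil$, we therefore have $t_i/n(i)\to1$ a.s. By $(A_3)$, also $h_{t_i}/h_{n(i)}\to1$.

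For $N_r\le n(i)\le M_rN_r$, consider the independent events

$$C_i=\{V_i\in E_r,\ (x-V_i)/h_{n(i)}\in B(u_0,\varepsilon),\ \tau_i\ge L_r\}.$$

Since $(1-1/L_r)^{L_r-1}\ge e^{-1}$, for large $r$ we have

$$\Pr[C_i]\ge\frac{c\,h_{n(i)}^d}{2^rL_r}\ge\frac c{r2^rn(i)}.$$

For each large $r$, these probabilities add up to at least $c\log M_r/(r2^r)$, which is a positive constant. So a.s. infinitely many $C_i$ occur. For all large such $i$, we have $f_{t_i}(x)\ge cL_r/b_{t_i}\ge cr$. ∎

**Remark 3.7:** The exceptional null set in Theorem 3.4 may contain points where $f$ is smooth. Take $d=1$, $h_n=n^{-\alpha}$ and $K$ of compact support. Use the chain above with $\lambda(z)=|z-\frac12|^q$ for $z\ne\frac12$ and $\lambda(\frac12)=1$, where $\alpha(q+1)>1$. One of the first $2n$ jumps lands within $ch_n$ of $\frac12$ with probability $O(nh_n^{q+1})$. This is summable along powers of two. So a.s. $f_n(\frac12)=0$ for all large $n$, whereas $f=1$ on $(0,1)$.

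**Theorem 3.8:** Let $\{X_j\}$ be strictly stationary and ergodic, with marginal density $f$ and with $I(r)<\infty$ for some $r$. Under $(A_1)$ and $(A_2)$, the estimator (3.1) is strongly consistent a.e. The bandwidths may depend on the data, provided $(A_2)$ holds a.s.

*Proof:* This is the second assertion of Lemma 3.2. The exceptional set in its proof does not depend on $\{h_n\}$. ∎

**Remark 3.9:** Theorem 3.8 covers every real ergodic stationary Gaussian sequence with positive prediction error, however slowly its covariances decay. The decomposition into a martingale and an ergodic average is standard (cf. Györfi and Masry (1990)), and (3.6) is the argument of Maker (1940). The additional point is that finite information supplies the domination needed at almost every $x$.

## 4 A Converse for Associated Sequences

Let $d=1$, and let $\Phi:[0,\infty)\to[0,\infty)$ be convex with $\Phi(0)=0$. Let $\mathcal P_\Phi$ be the class of stationary ergodic sequences for which $X_0$ has a conditional density $p$ given $\mathcal F_{-1}$ and

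$$I_\Phi=E\int\Phi(p/f)\,f\,dx<\infty .$$

An *estimator* is any sequence of Borel functions $\hat f_n(x)=\hat f_n(x;X_1,\dots,X_n)$.

**Theorem 4.1:** The following are equivalent.

(a) $\liminf_{t\to\infty}\Phi(t)/(t\log t)>0$.

(b) Every kernel estimator satisfying $(A_1)$ and $(A_2)$ is strongly consistent a.e. for all sequences in $\mathcal P_\Phi$.

(c) Some estimator is strongly consistent a.e. for all associated sequences in $\mathcal P_\Phi$.

*Proof:* Under (a), $I_\Phi<\infty$ implies $I(1)<\infty$, so (b) follows from Theorem 3.8. Clearly (b) implies (c). Suppose that $\hat f_n$ is as in (c) and that (a) fails. We construct an associated sequence in $\mathcal P_\Phi$ for which

$$\limsup_n\hat f_n(x)=\infty\qquad\text{a.s., for almost every }x>0.\tag{4.1}$$

*Step 1: Lifetimes with a random failure rate.* A *switch* with mean $q$ and rate $\gamma>0$ is the following stationary Markov chain on $\{0,1\}$. At each step it is redrawn from the Bernoulli($q$) law with probability $\gamma$, and otherwise keeps its value. Any finite stretch of it is a nondecreasing function of independent variables, so it is associated.

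Let $W_j(x)\ge0$, $x>0$, be a fixed function of $x$ and of the values at time $j$ of independent switches, nondecreasing in those values. Assume that $w=E\int_0^\infty W_0<\infty$. With independent standard exponential variables $e_j$, define $X_j$ by

$$X_j+\int_0^{X_j}W_j(y)\,dy=e_j .$$

Call this sequence the *model* $W$. It is stationary and ergodic, being a factor of a product of mixing processes. It is associated, since $-X_j$ is nondecreasing in the switches and in $-e_j$.

Given the switches, the $X_j$ are independent with densities

$$(1+W_j(x))\exp\Big(-x-\int_0^xW_j\Big)\le(1+W_j(x))e^{-x}.\tag{4.2}$$

Jensen's inequality gives $f(x)\ge e^{-x-w}$. The density $p$ is a conditional expectation of the left side of (4.2), and $\Phi(t)/t$ is nondecreasing. Hence

$$I_\Phi\le\int_0^\infty e^{-x}E\Phi\big(e^w(1+W_0(x))\big)\,dx.\tag{4.3}$$

In particular, $\hat f_n$ is consistent for every model in which $W$ is bounded and has bounded support.

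We shall take $W=\sum_{m\ge1}W^{(m)}$. Each $W^{(m)}$ will be bounded, vanish outside $(0,m)$, and use finitely many new switches. We require that

$$E\int W_0^{(m)}\le\frac{2^{-m}}{\max(1,N_1,\dots,N_{m-1})},\qquad E\int\Phi(3\cdot2^{m+1}W_0^{(m)})\le1.\tag{4.4}$$

Here the integer $N_m$ is chosen along with $W^{(m)}$ so that, in the model $W^{(1)}+\dots+W^{(m)}$,

$$\Pr\Big[\max_{m\le n\le N_m}\hat f_n(U)<m\Big]\le5\cdot2^{-m},\tag{4.5}$$

where $U$ is uniform on $(0,m)$ and independent of everything else.

*Step 2: The form of $W^{(m)}$.* Let $V=\sum_{l<m}W^{(l)}$, so that $E\int V_0\le1$, and put $\delta=2^{-m}$. Choose $A=2^{\nu_0}\ge(m+1)e^{m+3}$ with $\nu_0$ an integer. The integers $k$ and $\nu_0<\nu_1<\dots<\nu_k$ will be fixed below.

An *index* is $s=(J,s_1,\dots,s_k)$, where $J$ is one of the $mA$ dyadic intervals of length $1/A$ in $(0,m)$ and each $s_l\in\{0,1\}$. For $0\le i\le k$, let $C_i(s)$ be the set of $x\in J$ whose $\nu_l$th binary digit equals $s_l$ for $1\le l\le i$. It has measure $2^{-i}/A$.

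Take independent switches $\theta^{s,l}$, $1\le l\le k+1$, with rates $\gamma_l$. Their means are $\frac12$ for $l\le k$ and $q=2m/k$ for $l=k+1$. Put

$$W_j^{(m)}(x)=A2^k\sum_s1_{C_k(s)}(x)\prod_{l=1}^{k+1}\theta_j^{s,l}.$$

The two expectations in (4.4) equal

$$mAq=\frac{2m^2A}k\qquad\text{and}\qquad\frac{2m^2\,\Phi(3\cdot2^{m+1}A2^k)}{k2^k}.$$

Since (a) fails and $\Phi$ is nondecreasing, we can fix $k$ so that (4.4) holds, whatever the $\nu_l$ and $\gamma_l$ may be.

*Step 3: Choice of the scales.* For $i=0,\dots,k-1$ in turn, we choose a sample size $n_i$, and then $\nu_{i+1}$ and $\gamma_{i+1}$. For a set $Z$ of at most $2^i$ indices, consider the auxiliary model

$$V_j+A\sum_{s\in Z}2^i1_{C_i(s)}\prod_{l=1}^i\theta_j^{s,l}.\tag{4.6}$$

It involves only parameters already chosen. Each term added to $V_j$ is present with probability $2^{-i}$, and then has integral one.

Let $x\in C_i(s)$ with $s\in Z$. Condition on the presence of the term $s$, and apply Jensen's inequality to the exponential in (4.2). The marginal density of (4.6) at $x$ is then seen to be at least

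$$2^{-i}\cdot A2^i\cdot\exp(-m-1-1-2^{-i}|Z|)\ge m+1 .$$

Define

$$B(i,Z)=\Big\{U\in\bigcup_{s\in Z}C_i(s),\ \hat f_{n_i}(U)<m\Big\}.$$

There are finitely many sets $Z$. By consistency, we can choose $n_i\ge m$ so that each $B(i,Z)$ has probability at most $\delta/k$ in the corresponding model (4.6).

Now *refine* (4.6) by replacing $2^i1_{C_i(s)}$ with $2^k1_{C_k(s)}$. This does not change the integrated failure rate at multiples of $2^{1-\nu_{i+1}}$. So the law of $(U,X_1,\dots,X_{n_i})$ is unchanged on dyadic cubes of that side. Both laws have densities bounded by one integrable function, which does not depend on the remaining choices.

Approximate the Borel sets $B(i,Z)$, in the measure having this function as density, by finite unions of dyadic cubes. It follows that, for large enough $\nu_{i+1}$, each $B(i,Z)$ has probability at most $2\delta/k$ in the refined model, whatever larger digit positions are chosen later.

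Finally, choose $\gamma_{i+1}$ so small that all switches $\theta^{s,l}$ with $l>i$ stay constant during the times $1,\dots,n_i$, except with probability $\delta/k$. This is ensured for $l>i+1$ by taking $\gamma_1\ge\dots\ge\gamma_k=\gamma_{k+1}$.

*Step 4: Proof of (4.5).* Let

$$Z_i=\{s:\theta_1^{s,l}=1\text{ for all }l>i\}.$$

Freezing the switches with $l>i$ at their values at time $1$ turns the model $V+W^{(m)}$ into the refined model with $Z=Z_i$. Therefore, in the model $V+W^{(m)}$,

$$\Pr[\text{for some }i<k,\ |Z_i|\le2^i\text{ and }B(i,Z_i)\text{ occurs}]\le3\delta.\tag{4.7}$$

The variables $2^{-i}|Z_i|$, taken in the order $i=k,\dots,0$, form a nonnegative martingale with mean $mAq\le\delta$. Hence

$$\Pr[|Z_i|>2^i\text{ for some }i]\le\delta.\tag{4.8}$$

Given $U$, for each $i<k$ there are $2^{k-i-1}$ indices with $U\in C_i(s)\setminus C_{i+1}(s)$. Each belongs to $Z_i$ with probability $q2^{i-k}$. All these events concern distinct indices, so they are independent. Consequently

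$$\Pr\Big[U\notin\bigcup_{i<k}\ \bigcup_{s\in Z_i}C_i(s)\Big]\le e^{-kq/2}=e^{-m}\le\delta.\tag{4.9}$$

Outside the events in (4.7) to (4.9), some $\hat f_{n_i}(U)$ is at least $m$. This proves (4.5) with $N_m=\max_in_i$.

*Step 5: The limit.* The model $W=\sum_mW^{(m)}$ has $w\le1$. It is associated, as an almost sure limit of associated sequences. By convexity,

$$\Phi(3+3W_0)\le\tfrac12\Phi(6)+\sum_m2^{-m-1}\Phi(3\cdot2^{m+1}W_0^{(m)}).$$

So (4.3) and (4.4) show that the model belongs to $\mathcal P_\Phi$.

Given the switches, adding $W'$ to a failure rate amounts in law to taking the minimum with an independent variable, which is finite with probability at most $\int W'$. By (4.4), adding all $W^{(l)}$ with $l>m$ thus changes the law of $(X_1,\dots,X_{N_m})$ by at most $2^{-m}$ in total variation. In the final model, therefore,

$$\sum_m\int_0^m\Pr\Big[\max_{m\le n\le N_m}\hat f_n(x)<m\Big]dx\le\sum_m6m2^{-m}<\infty .$$

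The Borel–Cantelli lemma gives (4.1), which contradicts (c). ∎

**Remark 4.2:** Defeating an arbitrary estimator by successive approximations is the method of Adams and Nobel (1998), who treated $L_1$ consistency over all ergodic sequences. Theorem 4.1 locates the exact integrability threshold for the pointwise problem. The exchange of time scales against space scales in Step 2 follows the counterexamples of Saks (1935) and Stokolos (1988) on differentiation of integrals along rectangles.
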